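# Stable Model Reduction with Near-Minimal Order under Simultaneous Finite-Frequency and Entire-Frequency Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with $m$ inputs and $p$ outputs is to be replaced by a stable model whose error is at most $\gamma_1$ on a frequency interval and at most $\gamma_2\in[\gamma_1,\infty]$ at all frequencies. Suppose that some stable model of order $r$ does this. We construct a stable model of order at most $K_\delta\min(m,p)\,r$ whose two errors are at most $(3+\delta)\gamma_1$ and $(3+\delta)\gamma_2$. The constant $K_\delta$ is large, but it depends only on $\delta$. In exact arithmetic, the construction uses two semidefinite programs and a number of Lyapunov equations that is polynomial in $r$ and, for finite $\gamma_2$, in $\log(\gamma_2/\gamma_1)$. For $k$ bands with finite tolerances we obtain the same error factor. The order constant then also depends on $k$, and there is an additive term that depends on the bands and tolerances but not on the dynamics.

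## I. Introduction and Problem Formulations

Let a continuous-time system of order $n$ with $m$ inputs and $p$ outputs be given:

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\quad \mathbf y=C\mathbf x+D\mathbf u\quad\Longleftrightarrow\quad G(s)=C(sI-A)^{-1}B+D. \tag{1}$$

The matrices may be complex, and $A$ has no imaginary eigenvalue. A *stable model* is a proper rational matrix $F$ with all poles in the open left half-plane. Its order is its McMillan degree.

If the input is concentrated in a known frequency interval, $F$ must be accurate there. Actual inputs also have some energy elsewhere, so the error outside the interval must stay under control. This leads to the specification

$$\|G(\jmath\omega)-F(\jmath\omega)\|\le\gamma_1\ \text{ on }[\varpi_1,\varpi_2],\qquad \|G(\jmath\omega)-F(\jmath\omega)\|\le\gamma_2\ \text{ on }\mathbb R, \tag{2}$$

where $\varpi_1<\varpi_2$, $0<\gamma_1<\infty$ and $\gamma_1\le\gamma_2\le\infty$. More generally, divide $\mathbb R\cup\{\infty\}$ into $k$ closed arcs $\Omega_i$, called bands, and require

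$$\|G_i(\jmath\omega)-F(\jmath\omega)\|\le\gamma_i\quad\text{on }\Omega_i,\qquad i=1,\dots,k, \tag{3}$$

where each $G_i$ has the form (1). Model reduction is the case $G_i=G$, and (2) has $k=2$. Taking $G_i=0$ on stopbands gives recursive filter design.

We seek a stable model of least order. The exact problem is NP-hard already for scalar systems with $\gamma_1=\gamma_2$ (Ghane and Hassibi [3]). The main existing approaches are as follows.

(1) *Frequency-weighted and frequency-limited methods* [4]–[6]. These emphasize the interval through a shaping filter or through modified Gramians. The filter is left to the user. Example 5.2 shows that a continuous tolerance curve fixed in advance can force an arbitrarily large excess of order.

(2) *Frequency-dependent balanced truncation.* Du and Benner [1], [2] obtained error bounds that refer to the interval itself. The interval-type method of [1] preserves stability and bounds both errors in (2). That paper also discusses tuning a parameter to trade local against global accuracy, which is our starting point. Its bounds are not compared with what the best model can achieve.

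(3) *Optimization.* Megretski [7] and Sou, Megretski and Daniel [8] introduced a convex relaxation that admits unstable poles. In the scalar unweighted case, discarding the unstable part costs a factor of order $r$. For unequal tolerances, the discarded part need not be small on the interval. Local methods such as [10] handle weights but have no global guarantee.

(4) *Analytic interpolation.* Without an order constraint, (2) is a bounded extremal problem of the kind studied by Baratchart, Leblond and Partington [11]. Karlsson, Georgiou and Lindquist [12], [13] obtain interpolants of low degree by fitting a weight of low degree to a desired shape.

**Table I. Guarantees relative to a stable model of order $r$ that meets (2)**

| Method | Order | Error factor | Range |
|---|---|---|---|
| Balancing [1], [2], [4], [6] | $r$ | none given | |
| Relaxation [7], [8] | $r$ | $O(r)$ | scalar, $\gamma_1=\gamma_2$ |
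| Theorem 3.10 | $K_\delta\min(m,p)\,r$ | $3+\delta$ | all $\gamma_1\le\gamma_2\le\infty$ |

We prove two results. The first is the last row of Table I. It needs no transition band, and its constants do not depend on $n$, the interval, the tolerances or the damping. The second treats (3) with finite tolerances, at the cost of an additive term in the order.

Our method solves the relaxation of [7], [8] and then removes the unstable poles by a weighted Nehari approximation, in the spirit of [5]. The new step is to compute a weight shape that is large enough for this removal and yet admits a rational fit of degree $O(r)$. The fit itself uses convex magnitude approximation, as in [9], [13]. The proof borrows the combination of duality and contour integration from Carleson's corona theorem [14].

Section II collects tools. Sections III and IV treat (2) and (3), respectively. Section V gives examples, and Section VI concludes.

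**Notations.** $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the trace norm. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. Subscripts on $\lesssim$ show what else the constant may depend on. The letter $c$ denotes positive absolute constants. We fix $0<\delta\le1$ and put

$$\eta=\delta/20,\qquad \gamma=\min_i\gamma_i,\qquad L_i=\log(\gamma_i/\gamma).$$

## II. Fundamental Tools

**Lemma 2.1 (consequence of the Generalized KYP Lemma [15]).** Positive semidefiniteness of a Hermitian matrix polynomial on a real interval is equivalent to a linear matrix inequality, of polynomial size, in its coefficients and auxiliary variables.

**Lemma 2.2 (Nehari approximation, Glover [16]).** Let $Y$ be proper and rational, with no imaginary poles. Its $L^\infty$ distance to $H^\infty$ is the Hankel norm of its antistable part. For any larger number $\sigma$, two Lyapunov equations yield a stable model $X$ with $\|Y-X\|_\infty\le\sigma$ and with order at most that of $Y$.

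For a band $\Omega$, choose a Möbius map that takes $\jmath\Omega$ to $[-\infty,0]$ and the right half-plane to the upper half-plane. Call its value $e^z$. For an interval one may take $e^z=(s-\jmath\varpi_1)/(s-\jmath\varpi_2)$. The right half-plane becomes the strip

$$U=\{z=t+\jmath y:\ 0<y<\pi\}.$$

Its upper edge is the band, and its lower edge $\mathbb R$ consists of the other frequencies. The harmonic extension of data $v$ on the lower edge and zero on the upper edge is

$$\mathsf Pv(z)=\frac1{2\pi}\int_{\mathbb R}\frac{\sin y}{\cosh(t-\tau)-\cos y}\,v(\tau)\,d\tau,\qquad \vartheta(z):=\mathsf P1(z)=1-\frac y\pi. \tag{4}$$

Harnack's inequality, transferred from the half-plane, gives for nonnegative harmonic $u$

$$u(z)\ge\frac{\sin y\,\sin y'}{2\,(\cosh(t-t')-\cos y\cos y')}\,u(z'). \tag{5}$$

For a measure $\mu$ on $U$, let $\|\mu\|_{\rm C}$ be the supremum of $\mu(\Delta)/\rho$ over discs $\Delta$ of radius $\rho$ centered on $\partial U$.

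**Lemma 2.3 (Carleson embedding).** Every matrix function $\varphi\in H^1(U)$ satisfies

$$\int_U\|\varphi\|_1\,d\mu\lesssim\|\mu\|_{\rm C}\int_{\partial U}\|\varphi\|_1\,|dz|.$$

*Proof.* The function $\|\varphi\|_1^{1/2}$ is bounded by its Poisson integral in $U$, and hence by the sum of the half-plane Poisson integrals over the two edges. Apply the $L^2$ embedding theorem [17, Ch. I, §5] to each. ∎

**Definition 2.4 (Potential).** A *potential of mass $N$* for the band $\Omega$ is a function

$$h(z)=\sum_{\nu=1}^N\operatorname{artanh}\frac{\cos(y/2)}{\cosh((t-t_\nu)/2)},\qquad t_\nu\in\mathbb R, \tag{6}$$

with repetitions allowed. It is nonnegative and harmonic in $U$, and it vanishes on the band.

Parts a) and b) of the next lemma are forms of the Bernstein–Walsh inequality and of the Chebyshev–Markov construction; see [18].

**Lemma 2.5.**

a) Let $f$ be proper and rational, with a scalar Hurwitz denominator of degree $N$. If $\|f\|\le1$ on $\Omega$, then $\|f\|\le e^h$ on $\overline U$ for a potential $h$ of mass $N$.

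b) For every potential $h$ of mass $N$ there is a real rational function $Q(\omega)$ of degree at most $N$ with $|Q|\le1$ on $\Omega$ and $|Q|=\cosh h$ elsewhere.

c) A potential of mass $N$ decreases in $y$ and satisfies $\sum_{i\in\mathbb Z}h(i+\jmath)\lesssim N$. Also, $h(z)\lesssim\vartheta(z)h(t'+\jmath)$ if $y\ge1/4$ and $|t-t'|\le2$.

d) For $L\ge0$ and a bounded interval $J\subset\mathbb R$, some potential of mass $\lesssim(1+L)(1+|J|)$ is at least $L$ on $J$.

*Proof.* The Blaschke factor $b_\lambda(z)=(e^{z/2}-e^{\lambda/2})/(e^{z/2}+e^{\bar\lambda/2})$ of the strip $|y|<\pi$, with $\lambda=t'+\jmath y'$, satisfies

$$|b_\lambda(z)|^{-2}=1+\frac{2\cos(y/2)\cos(y'/2)}{\cosh((t-t')/2)-\cos((y-y')/2)}.$$

Thus $h=-\log\prod|b_{t_\nu}|$, and

$$|b_\lambda(z)|\ge|b_{t'}(z)|\quad\text{if }yy'\le0. \tag{7}$$

For a), multiply $f$ by the factors belonging to the zeros of its denominator, and use the maximum principle and (7).

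For b), put $\beta=\prod b_{t_\nu}$ and $Q=(\beta+\beta^{-1})/2$. This function is even in $e^{z/2}$, so it is rational in $e^z$.

Part c) is read off from (6). For d), put $\lceil L\rceil$ points at each integer within distance $1/2$ of $J$. ∎

## III. Reduction over a Frequency Interval with an Entire-Frequency Bound

We first reduce the general problem (3) to finding a scalar step function with two properties. We then construct such a function for (2).

### A. Relaxed models and profiles

**Definition 3.1 (Relaxed model [7], [8]).** A *relaxed model* is $R=P/a$, where the matrix polynomial $P(\omega)$ and the real polynomial $a(\omega)$ have degree at most $2r$ and

$$a\ge(1+\omega^2)^r\ \text{ on }\mathbb R,\qquad \|aG_i-P\|\le\gamma_i\,a\ \text{ on }\Omega_i. \tag{8}$$

After clearing denominators, (8) is a semidefinite program by Lemma 2.1.

As a function of $s=\jmath\omega$, the polynomial $a$ has $r$ zeros in the right half-plane. We call them *nodes*. Let $\Theta$ be the scalar stable all-pass function of order $r$ with these zeros, and put $f_0=-\Theta R/(2\gamma)$.

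An *interpolant* on a subdomain of the right half-plane is a bounded analytic $f$ for which $(f-f_0)/\Theta$ is analytic there. If no subdomain is named, the whole half-plane is meant.

**Proposition 3.2.** Suppose that a stable model $F^\star$ of order at most $r$ satisfies (3). Then a relaxed model exists. For every relaxed model,

$$f^\star=\Theta(F^\star-R)/(2\gamma)$$

is an interpolant. For each band with $L_i<\infty$, it satisfies $\|f^\star\|\le e^{L_i+h_i^\star}$, where $h^\star_i$ is a potential of mass $3r$ for $\Omega_i$.

*Proof.* Write $F^\star$ over a Hurwitz denominator $q$ of degree $r$. A large multiple of $(a,P)=(|q|^2,|q|^2F^\star)$ solves (8).

For any solution, the triangle inequality gives $\|f^\star\|\le e^{L_i}$ on $\Omega_i$. If $q_0$ is the denominator of $\Theta$, then $qq_0^2$ is a denominator of $f^\star$. Apply Lemma 2.5 a). ∎

**Definition 3.3 (Profile).** A *profile* is a step function $v\ge0$ on the frequency axis with finitely many steps.

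- It is *$N$-tame* if, for each band with $L_i<\infty$, some potential $h_i$ for $\Omega_i$ of mass at most $N$ satisfies $v\le L_i+h_i$ almost everywhere on the axis.
- It is *$\sigma$-feasible* if some interpolant satisfies $\|f\|\le\sigma e^v$ almost everywhere on the axis.

**Proposition 3.4.** Let $v$ be $N$-tame and $(1+5\eta)$-feasible.

a) A semidefinite program yields a scalar $W$ of order $N'\lesssim_{k,\eta}N$, with $W$ and $W^{-1}$ stable, such that

$$|W|\ge e^v\ \text{ on the axis},\qquad |W|\le e^{2\eta+L_i}\ \text{ on }\Omega_i. \tag{9}$$

b) For any such $W$, Lemma 2.2 yields a stable $X$ with

$$\|W^{-1}R-X\|_\infty\le2(1+6\eta)\gamma. \tag{10}$$

c) Whenever (8)–(10) hold with this $X$, the stable model $F=WX$ has order at most $2\min(m,p)(r+N')$ and error at most $(3+\delta)\gamma_i$ on $\Omega_i$.

*Proof.* a) Choose an integer $q$ with $e^{2(q-1)\eta}\ge4/\eta$ and $(k+1)^{1/q}\le e^\eta$. For each finite $L_i$, let $Q_i$ correspond to $qh_i$ by Lemma 2.5 b). Put

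$$\rho_0=e^{2\max v},\qquad \rho_i=e^{2L_i}(1+\eta Q_i^2),\qquad \rho=e^{2\eta}\,\frac{\sum_{i\ge0}\rho_i^{-q}}{\sum_{i\ge0}\rho_i^{-q-1}}.$$

Considering $h_i\le\eta$ and $h_i>\eta$ separately shows that $\rho_i\ge e^{2v-2\eta}$. On $\Omega_i$ we have $\rho_i\le e^{\eta+2L_i}$. The power mean inequality gives

$$e^{2\eta}\min_i\rho_i\le\rho\le e^{3\eta}\min_i\rho_i.$$

So $\rho$ is bounded above and away from zero, it has degree $\lesssim_{k,\eta}N$, and its spectral factor satisfies (9).

To compute a weight, write $|W|^2=a_1/a_2$ with degrees at most $2N'$ and $a_2\ge(1+\omega^2)^{N'}$. Then (9) is linear in $(a_1,a_2)$, and Lemma 2.1 applies.

b) If $f$ is the feasible interpolant, then $R+2\gamma f/\Theta\in H^\infty$. Hence the distance from $W^{-1}R$ to $H^\infty$ is at most $2(1+5\eta)\gamma$.

c) The function $W^{-1}R$ has a scalar denominator of degree $2r+N'$, so $X$ has order at most $\min(m,p)(2r+N')$. Multiplication by $W$ adds at most $\min(m,p)N'$. On $\Omega_i$ the error is at most

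$$\gamma_i\bigl(1+2(1+6\eta)e^{2\eta}\bigr)\le(3+20\eta)\gamma_i.\qquad∎$$

### B. Construction of the profile

We work in the strip of a single band. In this subsection $f_0$ may be any bounded analytic function. Given $L\in[0,\infty]$ and $N\ge r$, we use the following hypothesis.

**(H)** Some interpolant $f^\star$ and some potential $h^\star$ of mass at most $N$ satisfy $\log\|f^\star\|\le\min(L\vartheta,h^\star)$ in $U$.

The construction will use neither $f^\star$ nor $h^\star$. Write the nodes as $\lambda_\nu=t_\nu+\jmath y_\nu$, and let $h_0$ be the potential (6) built on their real parts.

**Lemma 3.5 (Cuts).** There is an absolute constant $K_0$ such that, for $z_0=t_0+\jmath\ell$ with $0<\ell\le1$, the inequality

$$\log\frac1{|\Theta(z)|}\le K_0\,h_0(z_0)\,\frac{\sin y}{\ell} \tag{11}$$

holds

- on $\{t\}\times(0,\pi)$, for all $t\in[t_0-2\ell,t_0+2\ell]$ outside a set of measure at most $\ell/8$;
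- on $[t_0-2\ell,t_0+2\ell]\times\{y\}$, for all $y\in(\ell/4,2\ell)$ outside a set of measure at most $\ell/8$.

*Proof.* Put $\tau=t-t_\nu$, $\sigma=\sin y$ and $\sigma_\nu=\sin y_\nu$. The node $\lambda_\nu$ contributes to the left side the amount

$$g_\nu=\frac12\log\Bigl(1+\frac{2\sigma\sigma_\nu}{\cosh\tau-\cos(y-y_\nu)}\Bigr)\le\frac12\log\Bigl(1+\frac{10\sigma\sigma_\nu}{\tau^2+(y-y_\nu)^2}\Bigr).$$

If $|t_\nu-t_0|>4$, then $|\tau|\ge2$ and $g_\nu\le\sigma/(\cosh\tau-1)$. By (6), these nodes contribute $\lesssim\sigma h_0(z_0)$ in total. The number $n_0$ of the remaining nodes satisfies

$$n_0\le5h_0(z_0). \tag{12}$$

Only these nodes are counted below.

*Vertical segments.* If $\sigma_\nu\ge2\sigma$, then $|y-y_\nu|\ge\sigma_\nu/2$, so $g_\nu\le20\sigma\sigma_\nu/(\tau^2+\sigma_\nu^2)$. Otherwise $g_\nu\le\frac12\log(1+20\sigma^2/\tau^2)$, which decreases in $|\tau|$ and has integral $\lesssim\sigma$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of the counting measure of the $t_\nu$. Then, for every $y$,

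$$\sum g_\nu\lesssim\sigma\Bigl(\mathcal M(t)+\sum\frac{\sigma_\nu}{(t-t_\nu)^2+\sigma_\nu^2}\Bigr).$$

By the weak type inequality and Markov's inequality, the bracket is $\lesssim n_0/\ell$ outside a set of measure $\ell/8$.

*Horizontal segments.* Since $\sigma_\nu\le\sigma+|y-y_\nu|$, we have $g_\nu\le\log(1+10\ell/|y-y_\nu|)$. The integral of this over $(\ell/4,2\ell)$ is $\lesssim\ell$. Use Markov's inequality and $\sin y\gtrsim\ell$. ∎

**Definition 3.6 (Cells and tests).** Let $I$ be a half-open dyadic interval of length $\ell\le1$ and center $t_I$. Put $z_I=t_I+\jmath\ell$, and let $3I$ be the concentric open interval of length $3\ell$. Let $t_-<t_+$ be integers and $\kappa=1/200$. The cells are listed in Table II.

**Table II. Cells**

| Cell | Core | Domain | Weight |
|---|---|---|---|
| tile, $\ell<1$ | $I\times[\ell/2,\ell)$ | $3I\times(\ell/4,2\ell)$ | $w_I\vartheta$ |
| tile, $\ell=1$ | $I\times[1/2,\pi)$ | $3I\times(1/4,\pi)$ | $w_I\vartheta$ |
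| box, $\ell<1$ | $I\times(0,\ell)$ | $3I\times(0,2\ell)$ | $L\vartheta-\kappa Ly/\ell$ |
| slab, $\ell:=1$ | $[t_-,t_+)\times(0,\pi)$ | $(t_--1,t_++1)\times(0,\pi)$ | $L\vartheta-\kappa L(e^{t_--t}+e^{t-t_+})\sin y$ |

A cell *passes* if some interpolant on its domain has $\log\|f\|$ at most its weight.

For a tile with $\ell=1$, let $w_I$ be the least nonnegative integer for which it passes. For $\ell<1$, let $w_I=2\log^+\sigma_I$, where $\sigma_I$ is the least supremum norm of an interpolant on the domain. This tile passes too, because $\vartheta\ge1/2$ there.

Boxes and slabs are called *zones*. The *base* of a zone is $I$ or $[t_-,t_+)$, and its *anchors* are $z_I$ or $t_\pm+\jmath$. A zone is *admissible* if it passes and $K_0h_0\le\kappa L/4$ at its anchors. Its *footprint* $J$ is the real neighborhood of its base of radius $(1+4/\kappa)\ell$.

The tile cores partition $U$. On every cell domain we have

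$$\frac{\sin y}{\ell}\le\pi\vartheta. \tag{13}$$

By (4), there is an absolute constant $\alpha\ge2$ such that

$$\alpha\,\mathsf P1_I\ge\vartheta\ \text{ on a tile domain},\qquad \mathsf P1_J\ge\vartheta-\frac\kappa4\,\frac{\sin y}\ell\ \text{ on a zone domain}. \tag{14}$$

The second inequality follows by bounding the kernel in (4) by $\sin y/(\pi(t-\tau)^2)$ outside $J$.

The next definition uses two constants $M$ and $L_0\ge2$. They depend only on $\eta$ and are fixed in the proof of Proposition 3.9.

**Definition 3.7 (Computed profile).** Put $v=0$ on the band.

If $L\le L_0$, put $v=L$ on $\{t:h_0(t)\ge\frac12e^{-L/\eta}\}$ and $v=0$ elsewhere. This set has at most $r$ components, since $h_0$ is convex between the $t_\nu$.

If $L>L_0$, proceed as follows.

1. For each tile whose core contains a node, put $v_I=\alpha(w_I+Mh_0(z_I))$. Call the tile *light* if $v_I\le L$, and *heavy* otherwise.
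2. For each heavy tile, take the smallest admissible box whose core contains the core of the tile, if there is one. Keep the maximal boxes among these. Their bases are disjoint.
3. Cover the cores of the heavy tiles that have no such box by cores of admissible slabs. The slabs must have pairwise disjoint domains and the least possible total base length.
4. Let $v$ be the maximum of zero, the functions $v_I1_I$ for the light tiles, and the functions $L1_J$ for the selected zones.

If $L=\infty$, all these tiles are light and no zones occur.

**Proposition 3.8.** Under (H), the construction can be completed. Moreover, $v\le\min(L,h)$ for a potential $h$ of mass $\lesssim_\eta N$.

*Proof.* Clearly $v\le L$. If $L\le L_0$, then $v\le2L_0e^{L_0/\eta}h_0$, which suffices. So let $L>L_0$, and put $H=h^\star+h_0$. Its mass is at most $2N$.

*Tiles.* Use $f^\star$ in the test. Inequality (5) for $\ell<1$ and Lemma 2.5 c) for $\ell=1$ give $w_I\lesssim1+h^\star(z_I)$. A tile containing a node has $h_0(z_I)\ge1/5$ by (12). Hence

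$$v_I\le M'H(z_I),\qquad M'=M'(\eta).$$

For $t$ in $I$, or in the footprint of the box over $I$, monotonicity and (5) give

$$H(t)\ge H(t+\jmath\ell)\gtrsim H(z_I). \tag{15}$$

Thus $v_I1_I\lesssim_\eta H$. This settles the case $L=\infty$.

*A criterion for admissibility.* Let $L<\infty$ and $\theta=\min\{1/M',\,1/10,\,\kappa/(4K_0)\}$. Call a point *quiet* if $H<\theta L$ there. For a heavy tile, $z_I$ is not quiet.

We claim that a zone with quiet anchors is admissible. Since $f^\star$ is bounded,

$$\log\|f^\star\|\le L\vartheta-E,\qquad E:=L\vartheta-\mathsf P\min(L,h^\star).$$

The function $E$ is nonnegative and harmonic. At a quiet anchor, $E\ge L(1-1/\pi)-h^\star\ge L/2$.

On a box domain, (5) now gives $E\ge\kappa Ly/\ell$. On a slab domain it gives $E\ge\frac1{10}Le^{-|t-t_\pm|}\sin y$ for both signs. There $e^{-|t-t_-|}\ge e^{-2}e^{t_--t}$, and likewise at $t_+$. Averaging the two bounds shows that $f^\star$ passes the slab test. The condition on $h_0$ holds by the choice of $\theta$, so the claim is proved.

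*Boxes.* Consider a selected box. Either its base is that of a heavy tile, or the box over one half of its base is inadmissible. In both cases the claim and (5) give $H(z_I)\gtrsim\theta L$. By (15), $L1_J\lesssim_\eta H$.

*Slabs.* Suppose that a heavy tile in the column $i\le t<i+1$ has no admissible box. Either it has $\ell=1$, or the box of length $1/2$ containing it is inadmissible. By (5),

$$H(i+\jmath)\ge\theta'L,\qquad \theta'=c\theta\le\theta. \tag{16}$$

By Lemma 2.5 c), the number of integers satisfying (16) is $\lesssim_\eta N/L$. Take the union of $(i-2,i+2)$ over all these integers. Its components are disjoint slab domains whose anchors violate (16) and are therefore quiet.

These slabs are admissible and cover the required tiles. So step 3 has a solution, and the selected family has total length $\lesssim_\eta N/L$. Each slab has length at least one. By Lemma 2.5 d), a potential of mass $\lesssim_\eta N$ is at least $L$ on all the selected slab footprints. Adding a suitable integer multiple of $H$ gives $h$. ∎

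**Proposition 3.9.** Under (H), and for $M$ and $L_0$ sufficiently large in terms of $\eta$, the profile $v$ is $(1+\eta)$-feasible.

*Proof.* First let $L\le L_0$. Put $\beta=\prod_\nu b_{\lambda_\nu}b_{\bar\lambda_\nu}$. Then $f=(1-\beta)^\eta f^\star$ is an interpolant. On the band, $\|f\|\le2^\eta\le1+\eta$. On the lower edge, (7) gives $e^{-2h_0}\le\beta\le1$, so

$$\|f\|\le e^L\min(1,2h_0)^\eta\le e^v.$$

Now let $L>L_0$.

*1) Duality.* Let $u=\mathsf Pv$, and let $O$ be an outer function with $|O|=e^u$. The least $\sigma$ for which $v$ is $\sigma$-feasible is the distance from $f_0/(\Theta O)$ to $H^\infty$. Since $L^\infty/H^\infty$ is the dual of $H^1$, this distance is the supremum of $|\Phi(\varphi)|$, where

$$\Phi(\varphi)=2\pi\jmath\sum\operatorname{Res}\frac{\operatorname{tr}(f_0\varphi)}{\Theta O},\qquad \varphi\in H^1(U),\quad\int_{\partial U}\|\varphi\|_1|dz|\le1.$$

By density we may take $\varphi$ continuous on $\overline U$. In each residue, $f_0$ may be replaced by any local interpolant.

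*2) Cutting the strip.* List the selected slabs first, then the selected boxes by decreasing size, then the light tiles. Let the $j$th cell have size $\ell_j$, weight $u_j$, and an interpolant $f_j$ that passes its test.

Choose an open rectangle $V_j$ between its core and its domain. Where the core reaches $\partial U$, so does $V_j$. Each other side lies strictly between the corresponding sides of the core and the domain, and is called a *cut*.

We require (11) on each cut, with $z_0=z_I$ for a tile or box, and with the nearer anchor for a slab. By Lemma 3.5, the permitted positions of each cut have measure at least $\ell_j/8$. Choose all positions independently and uniformly from these sets. Almost surely, no two cuts share a segment.

The pieces $S_i=V_i\setminus\bigcup_{j<i}\overline{V_j}$ are disjoint and contain all the nodes. Hence

$$\Phi(\varphi)=\sum_i\int_{\partial S_i}\frac{\operatorname{tr}(f_i\varphi)}{\Theta O}\,dz, \tag{17}$$

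where the parts on $\partial U$ are understood as limits from inside. The $i$th integrand is at most $e^{\psi_i}\|\varphi\|_1$, where

$$\psi_i=u_i-u+\log(1/|\Theta|).$$

By (14), $\limsup\psi_i\le0$ uniformly as $z\in S_i$ approaches $\partial U$. So the parts of (17) on $\partial U$ contribute at most $1$ in total.

Almost every point on a cut of $V_j$ borders at most two pieces $S_i$, and these have $i\ge j$.

*3) Bounds on the cuts.* Suppose that cell $j$ is a zone. On its cuts, each bordering piece satisfies

$$u_i\le L\vartheta-\kappa L\,\frac{\sin y}{\ell_j}.$$

For $i=j$ and for later boxes, this follows from Table II and the ordering. A later slab cannot occur, because slab domains are disjoint. For a light tile it follows from $w_I\le L/2$ and (13).

Combining this with (14), (11) and admissibility gives

$$\psi_i\le\Bigl(-\kappa+\frac\kappa4+\frac\kappa4\Bigr)L\frac{\sin y}{\ell_j}=-\frac{\kappa L}2\,\frac{\sin y}{\ell_j}. \tag{18}$$

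Suppose instead that cell $j$ is the tile over $I$. Then cell $i$ is a tile over some $I'$. Their domains meet, so $h_0(z_{I'})\gtrsim h_0(z_I)$ by (5). By (14), $u_i-u\le-Mh_0(z_{I'})\vartheta$. By (11) and (13), $\log(1/|\Theta|)\le\pi K_0h_0(z_I)\vartheta$. For large $M$, therefore,

$$\psi_i\le-cMh_0(z_I)\vartheta. \tag{19}$$

*4) Averaging.* The expected arc length measure of the cuts of $V_j$ is at most $32\,dt\,dy/\ell_j$ on the cell domain. Let $\mu_j$ be $dt\,dy/\ell_j$ on that domain, multiplied by the exponential of the right side of (18) or (19). Taking expectations in (17) gives

$$|\Phi(\varphi)|\le1+64\int_U\|\varphi\|_1\,d\mu,\qquad \mu=\sum_j\mu_j.$$

We estimate $\|\mu\|_{\rm C}$ for each kind of cell.

- *Slabs.* Their domains are disjoint, and $\int_0^\pi e^{-\kappa L\sin y/2}dy\lesssim1/L$. They contribute $\lesssim1/L$.
- *Boxes.* Fix a boundary disc of radius $\rho$. The boxes with $\ell\le\rho$ that meet it have disjoint bases of total length $\lesssim\rho$, and each has mass $\lesssim\ell/L$. For each dyadic $\ell>\rho$, boundedly many boxes meet the disc, and each gives it mass $\lesssim\rho\min(\rho/\ell,1/L)$. Summing, the boxes contribute $\lesssim(\log L)/L$.
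- *Tiles.* A unit column with $n_0\ge1$ nodes has at most $n_0$ light tiles. By (12) and (19), each of their measures has mass and Carleson norm $\lesssim1/(Mn_0)$. Their sum has mass and norm $\lesssim1/M$ and is supported within distance one of the column. All columns together therefore contribute $\lesssim1/M$.

Lemma 2.3 now gives

$$|\Phi(\varphi)|-1\lesssim\frac1M+\frac{\log L}{L},$$

where the last term is absent if $L=\infty$. Choose $M$ and $L_0$ so that the resulting bound on $|\Phi(\varphi)|$ is at most $1+\eta$. ∎

### C. The reduced model

**Theorem 3.10 (Near-minimal order under two error bounds).** For every $\delta\in(0,1]$ there is a constant $K_\delta$ with the following property. Given (1), (2) and $r\ge0$, Algorithm 1 does one of two things.

1. It returns a stable model $F$ of order at most $K_\delta\min(m,p)\,r$ such that
$$\|G(\jmath\omega)-F(\jmath\omega)\|\le(3+\delta)\gamma_1\ \text{ on }[\varpi_1,\varpi_2],\qquad \|G-F\|_\infty\le(3+\delta)\gamma_2.$$
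2. It correctly reports that no stable model of order at most $r$ satisfies (2).

In particular, if $r^\star$ is the least order of a stable model satisfying (2), then running it for $r=0,1,\dots$ yields such a model $F$ of order at most $K_\delta\min(m,p)\,r^\star$.

*Proof.* Suppose that a stable model of order at most $r$ satisfies (2). By Proposition 3.2 and the maximum principle, (H) holds with $L=\log(\gamma_2/\gamma_1)$ and $N=3r$.

By Proposition 3.8, the computed profile is tame with mass $\lesssim_\eta r$. For the complementary band the zero potential suffices, because $v\le L$. The profile is $(1+\eta)$-feasible by Proposition 3.9. So all the steps succeed, by Proposition 3.4 a) and b).

Whenever all the steps succeed, Proposition 3.4 c) gives the stated bounds. ∎

> **Algorithm 1**
>
> **Input:** $G$, $[\varpi_1,\varpi_2]$, $\gamma_1$, $\gamma_2$, $r$, $\delta$.
>
> **Step 1.** Solve (8), and form $R$, $\Theta$ and $f_0$.
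>
> **Step 2.** Compute $v$ by Definition 3.7, with $L=\log(\gamma_2/\gamma_1)$. Restrict the integers $w_I$ and the slab lengths to the ranges $\lesssim_\eta N=3r$ established in the proof of Proposition 3.8.
>
> **Step 3.** Solve (9), with the order bound of Proposition 3.4 a).
>
> **Step 4.** Solve (10) by Lemma 2.2.
>
> **Output:** $F=WX$. If a step has no solution, report that order $r$ is insufficient.

**Remark 3.11 (Cost).** Steps 1 and 3 are semidefinite programs of polynomial size, and only Step 1 involves $n$.

Every weight in Table II is harmonic. A test is therefore performed by dividing the data by an exponential, mapping the rectangle conformally onto a half-plane, and computing one Hankel norm. This takes two Lyapunov equations of size at most $r\min(m,p)$.

A box containing a node has $h_0(z_I)\ge\log(1/\ell)$, so only $O(rL)$ boxes need testing. There are $O_\delta(r^3)$ candidate slabs, and selecting them is a shortest path problem. Step 2 thus uses $O_\delta(r^3+rL)$ tests, or $O_\delta(r^2)$ if $\gamma_2=\infty$. These counts treat the subproblems, factorizations and conformal maps as exact. We make no claim about bit complexity.

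**Remark 3.12 (Real models).** Suppose that $G$ is real and the specification is symmetric under $\omega\mapsto-\omega$. Then $\frac12(F(s)+\overline{F(\bar s)})$ is real, obeys the same error bounds, and has at most twice the order. A real band-pass specification has four bands and, for finite $\gamma_2$, falls under the next section.

## IV. Reduction over Several Frequency Bands

We now consider (3) with $k\ge2$ and all tolerances finite. This includes nested intervals around a dominant frequency, which is one way to express the uncertain bandwidth considered in [1].

Map the axis to the unit circle by $x=(s-1)/(s+1)$. Let $d$ be the shortest arc length of a band, and put $L=\max_iL_i$.

**Theorem 4.1 (Several bands).** There is a constant $K_{k,\delta}$ with the following property. Given (3) with finite tolerances and $r\ge0$, Algorithm 2 either correctly reports that no stable model of order at most $r$ satisfies (3), or returns a stable model of order at most

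$$K_{k,\delta}\min(m,p)\Bigl(r+(1+L)\log\frac{L+9}{d}\Bigr)$$

whose error on each band $\Omega_i$ is at most $(3+\delta)\gamma_i$.

*Proof.* Suppose that a stable model of order at most $r$ satisfies (3), and take $f^\star$ from Proposition 3.2. Let $\mathsf L$ be the step function equal to $L_i$ on $\Omega_i$. Put

$$T=K'\log\frac{L+9}{d},$$

where $K'=K'(k,\eta)$ is large. By Proposition 3.4, it suffices to compute a $(1+5\eta)$-feasible profile that is tame with mass $\lesssim_\eta r+(1+L)T$.

*1) One problem for each band edge.* At the $j$th edge $x_j$, let the adjacent bands be $\Omega_i$ and $\Omega_{i'}$, labelled so that $\Lambda_j=L_{i'}-L_i\ge0$. Use the strip of $\Omega_i$, and let $x_j'$ be the other end of this band. Up to a reflection, which changes nothing below, we can normalize

$$t=\log\frac{|x-x_j'|}{|x-x_j|}.$$

For large $K'$, the $k$ boundary arcs $\{t\ge T/3\}$ are disjoint, and each lies within the two bands adjacent to its edge. Let $\Gamma_j$ be the smaller arc $\{t>T\}$.

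Let $O_j$ be the outer function with $\log|O_j|=\Lambda_j-\mathsf L$ on the part $t\ge-T$ of the lower edge, and $\log|O_j|=-\mathsf L$ on the rest of the boundary. Then $\log\|O_jf^\star\|\le0$ on $\Omega_i$. On the lower edge it is at most $\Lambda_j$. It is also at most $0$ for $t<-T$, and at most $h_i^\star$ for $t>T$.

By Lemma 2.5 d), hypothesis (H) therefore holds for the data $O_jf_0$, the level $\Lambda_j$, and a mass $N\lesssim r+(1+L)T$. Let $v_j$ be the profile computed for this problem, and define

$$v=L_i+v_j\ \text{ on }\Gamma_j,\qquad v=\mathsf L\ \text{ outside }\bigcup_j\Gamma_j. \tag{20}$$

*2) Tameness.* We have $0\le v\le\mathsf L$. Fix a band, and consider the arc $\Gamma_j$ at one of its ends. If the band played the role of $\Omega_{i'}$, then $v\le L_{i'}$ on $\Gamma_j$. If it played the role of $\Omega_i$, then Proposition 3.8 bounds $v-L_i$ on $\Gamma_j$ by a potential of mass $\lesssim_\eta N$.

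Points outside these two arcs have distance $\gtrsim de^{-T}$ from both ends of the band. They thus have $|t|\le2T$ in its strip. There $v\le L$, and Lemma 2.5 d) applies.

*3) Feasibility.* Divide the interpolant from Proposition 3.9 by $O_j$. This gives an interpolant $f_j$ for the original data. On the boundary, $\|f_j\|/(1+\eta)$ is at most $e^v$ on $\Gamma_j$, at most $e^{\mathsf L}$ where $t\ge-T$, and at most $e^{2L}$ everywhere.

In the $j$th strip, define the analytic function

$$\chi_j(z)=\int_{-\infty}^{\eta(z-2T/3)/8}e^{-\cosh\xi}\,d\xi\Big/\int_{\mathbb R}e^{-\cosh\xi}\,d\xi.$$

On the paths of integration, $\operatorname{Re}\cosh\xi\ge\frac12\cosh\operatorname{Re}\xi$. The denominator exceeds $0.8$. Hence $\chi_j(z)$ is within $\eta/2$ of $\chi_j(t)\in[0,1]$, and

$$|\chi_j|+|1-\chi_j|\le1+\eta.$$

Both $|\chi_j|$ for $t\le T/3$ and $|1-\chi_j|$ for $t\ge T$ are $\lesssim\exp(-\frac14e^{\eta T/24})$. For large $K'$ they are at most $\eta e^{-2L}/(3k)$.

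Now consider the interpolant

$$f=f^\star+\sum_j\chi_j(f_j-f^\star).$$

At a boundary point, at most one index $j$ has $t\ge T/3$. The terms with other indices have total norm at most $\eta$. What remains is either $f^\star$, at a point where $v=\mathsf L$, or $\chi_jf_j+(1-\chi_j)f^\star$. The latter has norm at most $(1+\eta)^2e^{\mathsf L}$ outside $\Gamma_j$, and at most $(1+\eta)^2e^v+\eta$ on $\Gamma_j$. In every case $\|f\|\le(1+5\eta)e^v$. ∎

> **Algorithm 2**
>
> **Input:** the specification (3), $r$, $\delta$.
>
> **Step 1.** Solve (8), and form $R$, $\Theta$ and $f_0$.
>
> **Step 2.** For each band edge, perform Step 2 of Algorithm 1 with the data $O_jf_0$, the level $\Lambda_j$ and the mass $N$ above. Form $v$ by (20).
>
> **Step 3.** Solve (9) and (10) as in Algorithm 1.
>
> **Output:** $F=WX$. If a step has no solution, report that order $r$ is insufficient.

**Remark 4.2.** Each $O_j$ is an explicit product of complex powers of Möbius functions, so its values and derivatives at the nodes are available in closed form. The functions $\chi_j$ occur only in the proof.

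## V. Examples

**Example 5.1 (The two bounds cannot be treated separately).** For $n\ge2$, let

$$G(s)=\frac1n\sum_{i=1}^n\Bigl(\frac s{s+1}\Bigr)^i=\frac sn\Bigl(1-\Bigl(\frac s{s+1}\Bigr)^n\Bigr).$$

Take the interval $[-1,1]$, with $\gamma_1=2^{-n/2}$ and $\gamma_2=1$. The zero model meets the entire-frequency bound. Since $|G-s/n|\le\gamma_1/n$ on the interval, the first-order model $s/(n(1+\tau s))$ meets the interval bound for small $\tau>0$.

Suppose that $F$ has order $r$ and meets both bounds, even with a factor $4$. Then $|F-s/n|$ is at most $5\gamma_1$ on $[-1,1]$ and at least $1$ on $[6n,6n+2]$.

For any $\lambda\in\mathbb C$, the geometric mean of $|\omega-\lambda|$ under the arcsine law on $[-1,1]$ is within a factor $2$ of $\max(1,|\lambda|)$. So the corresponding means on our two intervals differ by a factor of at most $24n+8$. The numerator and denominator of $F-s/n$ have at most $2r+1$ linear factors in total. Therefore

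$$2r+1\ge\frac{\log(2^{n/2}/5)}{\log(24n+8)}.$$

The separate problems need at most one state, while the joint problem needs at least a constant multiple of $n/\log n$ states for large $n$.

**Example 5.2 (A tolerance curve fixed in advance is not enough).** Let $\gamma_2\ge80\gamma_1$ be finite. Let $w(\omega)$ be any continuous function with $w\le4\gamma_1$ on the interval. Choose $n$ distinct frequencies $\omega_i$ in an adjacent open interval on which $w\le\gamma_2/10$, and put

$$G(s)=\frac{\gamma_2}2\sum_{i=1}^n\frac{\tau}{s+\tau-\jmath\omega_i}.$$

For small $\tau>0$, the zero model satisfies (2), so Algorithm 1 returns a constant. On the other hand, $|G-F|\le w$ forces $|F|$ to cross the value $\gamma_2/4$ at least $2n$ times. Such an $F$ has order at least $n$.

## VI. Conclusions and Future Work

An interval error bound and an entire-frequency error bound can be met together, within a factor $3+\delta$, by a computed stable model whose order is within $K_\delta\min(m,p)$ of the minimum. For several bands with finite tolerances, the same holds with a constant depending on the number of bands and an additive term determined by the specification.

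The constants given by the proofs are large, and the algorithms have not been tested numerically. We do not know whether the error factor can be lowered to $1+\delta$, whether the factor $\min(m,p)$ and the additive term in Theorem 4.1 can be removed, or whether a similar comparison holds among passive models.
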